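\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{{\cal H}}
\newcommand{\XX}{{\cal X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\TIC}{\mathrm{TIC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotic Equivalence of Leave-One-Out Retraining\\ and Influence Functions\\ in Singular Learning Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the Hessian of the loss is uniformly nondegenerate, then the influence function predicts the effect of removing a training sample, and leave-one-out cross-validation is equivalent to Takeuchi's information criterion. Neural networks violate this condition, and it has been open whether either statement holds without it. We prove both for every loss that is analytic on a compact parameter set and every data distribution satisfying a moment condition. Convexity, identifiability, realizability, and bounds on the spectrum of the Hessian are not assumed. First, with high probability, the influence function computed with the pseudo-inverse of the Hessian predicts the leave-one-out changes of the losses with relative error $O(n^{-1/2})$, where $n$ is the sample size. This holds at the global minimum, and simultaneously at all local minima when each is compared with its continuation. The rate is optimal. Second, Stone's equivalence of cross-validation and the information criterion holds in the same generality. Third, under a variance condition we identify their common limit law. Its mean can be strictly smaller than the scaled generalization error, although cross-validation is unbiased at every sample size.
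\end{abstract}

\section{Introduction}

A learning problem is called regular if the expected loss has a single minimizer and a positive definite Hessian there, and singular otherwise. Layered neural networks, mixtures, and matrix factorizations with redundant components are singular \cite{W09}. Their optimal parameters form sets with singularities, and their empirical Hessians have eigenvalues that are zero or that tend to zero at several different speeds.

The influence function, or infinitesimal jackknife \cite{Jaeckel,Hampel}, is a linear prediction of what happens when a sample is removed and the machine is trained again. It is a basic tool of data attribution \cite{KL} and of approximate cross-validation. If each sample is evaluated on itself, the prediction gives Takeuchi's information criterion (TIC) \cite{Takeuchi,Murata}. Stone \cite{Stone} showed that, in regular problems, TIC is asymptotically equivalent to leave-one-out cross-validation.

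The known guarantees for this prediction need a lower bound on curvature \cite{Giordano,Rad,Wilson}. The recent analysis of Rubinstein and Hopkins \cite{RH} weakens global strong convexity to strong convexity near a Newton step. Schioppa et al.\ \cite{Schioppa} allow a nonconvex loss, but require an invertible Hessian and a sufficiently small change of weights. When the Hessian is singular, they freeze the parameters in its kernel, which changes the retraining problem. Experiments on neural networks have often found poor agreement with retraining \cite{Basu,Bae}. Similarly, TIC has been applied to networks after discarding small eigenvalues \cite{Thomas}, although the hypotheses of Stone's theorem fail there \cite{Sakata}. To our knowledge, it has remained open whether singularity itself destroys the agreement between influence functions and exact retraining.

For Bayes estimation the analogous question was answered by Watanabe \cite{W10}. His idea is to write both cross-validation and an information criterion in terms of one generating function of the weight of a sample. The remainder of its Taylor expansion is then controlled through resolution of singularities, with no use of the Fisher information. His estimates concern a fixed inverse temperature $\beta<\infty$. Loss minimization corresponds to $\beta=\infty$, where the generating function need not even be differentiable.

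In this paper we carry out that idea for loss minimization and prove three theorems. Theorem \ref{th:influence} shows that, with high probability, all stationary values of an analytic empirical loss persist under reweighting, and it bounds the error of the influence function. Theorem \ref{th:stone} deduces a relative error $O_p(n^{-1/2})$ for leave-one-out retraining, together with Stone's equivalence. Theorem \ref{th:bias} gives the limit law of cross-validation and an exact formula for the bias of that law.

It is known that semialgebraic optimization problems are stable under generic linear perturbations in finite dimensions \cite{BDL,DIL}, and our proof uses the same principle. Two further difficulties arise here. The sampling noise shrinks toward a point at which the problem is degenerate, so that stability is needed uniformly in the scale. Moreover, the noise is a random function, so that it ranges over an infinite-dimensional space. We treat the first by a Puiseux expansion. For the second we show that one fixed finite-dimensional space can imitate any noise, to second order, at any two parameters.

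Section 2 gives the framework and the geometric results that we cite. Section 3 defines retraining and its linear prediction. Section 4 contains the theorems and proofs. Section 5 discusses an example and the scope of the results, and Section 6 concludes.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Symbol & Meaning & Definition\\
\hline
$L$, $L_n$ & expected and empirical loss & eq.~(\ref{eq:L})\\
$\theta(w)$ & evaluation vector & eq.~(\ref{eq:theta})\\
$\xi_n$, $\Sigma_n$ & empirical process and covariance & eq.~(\ref{eq:xi})\\
\hline
$L_u$, $\rho(u)$ & reweighted loss, size of reweighting & eq.~(\ref{eq:Lu})\\
$I(x,u)$ & influence function & eq.~(\ref{eq:I})\\
$\CV$ & cross-validation loss & eq.~(\ref{eq:CV})\\
$\tau$, $\TIC$ & penalty, information criterion & eq.~(\ref{eq:TIC})\\
\hline
$A(\eta,w)$ & response operator & eq.~(\ref{eq:A})\\
$G(n)$, $C_v(n)$ & generalization and cross-validation errors & eq.~(\ref{eq:errors})\\
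\hline
\end{tabular}
\end{center}
\caption{Main symbols}\label{table:symbols}
\end{table}

\section{Empirical Risk Minimization}

This section fixes the setting and states the known results on which the proofs rest. The main symbols are collected in Table \ref{table:symbols}.

\subsection{Framework}

Let $X,X_1,\dots,X_n$ be independent with a common distribution. Let $\ell(x,w)$ be a measurable real loss with parameter $w\in W\subset\RR^d$, and put
\begin{equation}\label{eq:L}
L(w)=\EE[\ell(X,w)],\qquad L_n(w)=\frac1n\sum_{i=1}^n\ell(X_i,w).
\end{equation}
The loss, the distribution, and $W$ are fixed as $n\to\infty$.

\vskip3mm\noindent
{\bf Assumptions.}\\
(1) The set $W$ is compact, and is partitioned into finitely many subanalytic sets that are analytic submanifolds of $\RR^d$. We call them {\it faces}.\\
(2) There is a bounded open set $U\subset\CC^d$, containing $W$ and invariant under conjugation, to which $\ell_x=\ell(x,\cdot)$ extends holomorphically with $\ell_x(\bar w)=\overline{\ell_x(w)}$. The function $M(x)=1+\sup_U|\ell_x|$ satisfies $\EE[M(X)^4]<\infty$.

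\vskip3mm\noindent
{\bf Remark.} Boxes and balls, with their usual faces, satisfy (1). Assumption (2) holds for any network built from analytic operations, such as tanh, softplus, GELU, and softmax attention, when the inputs are bounded. The loss may be the cross-entropy, or the squared error with responses having eight moments. A fixed weight decay may be included in $\ell$.

\vskip3mm\noindent
{\bf Definition.} Let $P$ be analytic near $W$, and let $w$ belong to the face $S$. We write $\nabla P(w)$ for the gradient of $P|_S$, and call $w$ {\it stationary} if $\nabla P(w)=0$. The Hessian of $P|_S$ at a stationary point is a self-adjoint operator on the tangent space of $S$. The point is {\it stable} if this operator is positive semidefinite. A stationary point has {\it level} $j$ if $P(w)$ is the $j$th smallest of the values taken by $P$ at stationary points.

\vskip3mm
There are finitely many such values by Lemma \ref{le:known} (2) below, since $P$ is constant on each cell of stationary points in a face. In the interior of a box or ball, the gradient and Hessian are the usual ones. Every local minimizer on $W$ is a stable stationary point, and the points of level one are exactly the global minimizers.

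\subsection{Notation}

Let $\HH$ be the real separable Hilbert space of square integrable holomorphic functions $f$ on $U$ with $f(\bar w)=\overline{f(w)}$. Then $\|\ell_x\|\le\mathrm{vol}(U)^{1/2}M(x)$. Let $\Sigma$ be the covariance operator of $\ell_X$, and let $\HH_0$ be the closure of its range. We exclude the trivial case $\Sigma=0$. The space $\HH_0$ has an orthonormal basis $e_1,e_2,\dots$ of eigenvectors of $\Sigma$, with positive summable eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$. The set
\[
\XX_0=\{x\,;\ \ell_x-L\in\HH_0\}
\]
has probability one. For $w\in U\cap\RR^d$, define $\theta(w)\in\HH_0$ by
\begin{equation}\label{eq:theta}
f(w)=\ip{f}{\theta(w)}\qquad(f\in\HH_0).
\end{equation}
By Cauchy's estimates, $\theta$ is locally given by norm convergent power series. With $c_i=\ell_{X_i}-L_n$, put
\begin{equation}\label{eq:xi}
\xi_n=\sqrt n\,(L_n-L),\qquad \Sigma_n=\frac1n\sum_{i=1}^n c_i\otimes c_i .
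\end{equation}
The central limit theorem and the law of large numbers in Hilbert space show that $\xi_n$ converges in law to $\xi\sim{\cal N}(0,\Sigma)$ in $\HH_0$, and that $\|\Sigma_n-\Sigma\|\to0$ almost surely. Norms of operators are operator norms.

\subsection{Subanalytic Geometry}

A set or function is called {\it definable} if it is globally subanalytic. Bounded subanalytic sets are definable, as are restrictions of analytic functions to compact subanalytic sets. Definability is preserved by first-order constructions, including minima, limits, and derivatives.

An analytic {\it cell} in $\RR$ is a point or an open interval. A cell in $\RR^{k+1}$ is the graph of a definable analytic function on a cell of $\RR^k$, or the open band between two such functions, where $\pm\infty$ is allowed. A {\it cell decomposition} is a finite partition into cells whose projections to the leading coordinates again form cell decompositions.

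\begin{Lemma}\label{le:known}
(1) Let $R\ge0$ be real analytic and not identically zero near a point. There are a neighborhood $O$ of the point and a proper analytic map $g$ from a manifold to $O$, with image containing $O\cap\{R\ne0\}$, such that every point of the manifold has centered coordinates $t$ in which $R(g(t))=t^{2k}R_0(t)$. Here $k$ is a multi-index and $R_0>0$ is analytic.\\
(2) Given finitely many definable sets, there is an analytic cell decomposition in which each is a union of cells. A nonempty definable set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$. A bounded definable function on an interval is analytic outside a finite set and has one-sided limits everywhere, including at the endpoints.\\
(3) Let $Z\subset\RR^N$ be an open ball, and let $\psi$ be bounded, definable, and analytic on $Z\times(0,\eps_0)$. For every $z_0\in Z$ outside a Lebesgue null set, there is an integer $p\ge1$ such that $\psi(z,t^p)$, $t>0$, extends analytically to a neighborhood of $(z_0,0)$.
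\end{Lemma}
\noindent(Proof) Part (1) is Hironaka's theorem \cite{Hironaka} in the form given in \cite{Atiyah}. For (2), see \cite{vdD,vdDM}. Part (3) is Paw\l ucki's Puiseux theorem with parameters \cite{Pawlucki}. (Q.E.D.)

\section{Retraining and Influence Functions}

For weights $u\in\RR^n$ with $\sum_iu_i=1$, put
\begin{equation}\label{eq:Lu}
L_u=\sum_{i=1}^nu_i\ell_{X_i},\qquad \rho(u)=\sqrt n\,\|L_u-L_n\|.
\end{equation}
Thus $\rho(u)$ measures the reweighting in units of the sampling fluctuation. Let $w$ be a stable stationary point of $L_n$, let $H$ be the Hessian there, and let $H^+$ be its Moore--Penrose pseudo-inverse. The {\it influence function} is
\begin{equation}\label{eq:I}
I(x,u)=-\nabla\ell_x(w)^{T}H^+\,\nabla L_u(w).
\end{equation}

A {\it retrained parameter} is any stationary point $w'$ of $L_u$ that has the same level as $w$. If $w$ is a global minimizer, this means any global minimizer of $L_u$. For a local minimizer, Theorem \ref{th:influence} shows that any continuous tracking of $w$ along small reweightings ends at a retrained parameter. The points $w$ and $w'$ may be far apart, because the model is not identifiable. We therefore compare losses.

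Let $u^{(i)}$ give weight zero to $X_i$ and weight $1/(n-1)$ to the other samples, and let $w^{(i)}$ be a corresponding retrained parameter. With $g_i=\nabla\ell_{X_i}(w)$, the actual and predicted effects of removing $X_i$ on the loss of $X_k$ are
\[
\Delta_{ik}=\ell(X_k,w^{(i)})-\ell(X_k,w),\qquad
I_{ik}=I(X_k,u^{(i)})=\frac{g_k^TH^+g_i}{n-1}.
\]
The cross-validation loss and the information criterion are
\begin{gather}
\CV=\frac1n\sum_{i=1}^n\ell(X_i,w^{(i)}),\label{eq:CV}\\
\TIC=L_n(w)+\frac{\tau}{n},\qquad \tau=\tau(w)=\frac1n\sum_{i=1}^ng_i^TH^+g_i.\label{eq:TIC}
\end{gather}

\noindent
{\bf Remark.} After rescaling, the generating function of functional cumulants in \cite{W10} becomes, as $\beta\to\infty$,
\[
F(\alpha)=\frac1n\sum_{i=1}^n\min_W\,(nL_n+\alpha\ell_{X_i})-\min_W\,nL_n .
\]
Formally, $F'(0)$ is the training loss, $F'(-1)=\CV$, and $F''(0)=-\tau/n$. Stone's equivalence is thus the Taylor formula $F'(-1)\approx F'(0)-F''(0)$. Differentiability at $0$ is not enough for this, since the expansion must be valid on all of $[-1,0]$ for all $n$ samples at once. We obtain it by regarding each stationary value as a generating function on $\HH_0$.

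\section{Main Results}

We first reduce the noise to finitely many dimensions, and then expand the generating functions. The three theorems follow from this expansion.

For $\eta\in\HH_0$, write $P_\eta=L+\eta$. We call $(\eta,w)$ a {\it stationary pair} if $w$ is stationary for $P_\eta$. Let $T_w$ be the differential at $w$ of the restriction of $\theta$ to the face of $w$. Its adjoint satisfies $T_w^*f=\nabla f(w)$. For a stationary pair with Hessian $H$, define
\begin{equation}\label{eq:A}
A(\eta,w)=T_wH^+T_w^*.
\end{equation}
This is a self-adjoint operator on $\HH_0$ of rank at most $d$.

\subsection{Finite-Dimensional Reduction}

Using the partial derivatives of $\RR^d$, define
\[
J(w)=\mathrm{span}\{\partial^\gamma\theta(w)\,;\ |\gamma|\le2\},\qquad J(w,w')=J(w)+J(w').
\]
The space $J(w)$ contains $\theta(w)$ and the range of $T_w$. If $\tilde\eta-\eta\perp J(w)$, then $P_\eta$ and $P_{\tilde\eta}$ agree to second order at $w$. In that case $w$ is stationary for one exactly when it is for the other, and the value, the Hessian, and the operator $A$ are the same.

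\begin{Lemma}\label{le:reduce}
There is a finite $N$ such that the orthogonal projection $\Pi$ onto $V=\mathrm{span}(e_1,\dots,e_N)$ satisfies
\begin{equation}\label{eq:Pi}
\|y\|\le2\|\Pi y\|\qquad\mbox{for all }w,w'\in W,\ y\in J(w,w').
\end{equation}
For the same vectors, with $\kappa=\sigma_N^2/4$,
\begin{equation}\label{eq:kappa}
\ip{y}{\Sigma y}\ge\kappa\|y\|^2 .
\end{equation}
Moreover, for each $w,w'\in W$ there is a linear map $Q:\HH_0\to V$ such that
\begin{equation}\label{eq:Q}
\|Q\|\le2,\qquad Qf-f\perp J(w,w')\quad(f\in\HH_0).
\end{equation}
\end{Lemma}
\noindent(Proof) We apply the argument that gives the standard form of a log likelihood in \cite{W09} to the function
\[
y(v)=\sum_{|\gamma|\le2}\bigl\{a_\gamma\partial^\gamma\theta(w)+a'_\gamma\partial^\gamma\theta(w')\bigr\},\qquad v=(w,w',a,a').
\]
It is analytic near the compact set ${\cal K}$ on which $w,w'\in W$ and $|a_\gamma|,|a'_\gamma|\le1$. Every unit vector of every $J(w,w')$ has the form $y(v)/\|y(v)\|$ with $v\in{\cal K}$. We claim that these vectors lie in a compact subset of $\HH_0$.

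Near a point of ${\cal K}$ around which $y$ is not identically zero, apply Lemma \ref{le:known} (1) to $R=\|y\|^2$. In a chart, each analytic function $\ip{f}{y(g(t))}$ is bounded by a constant times $|t^k|$, so its Taylor series is divisible by $t^k$. As $f$ is arbitrary, the same is true of the vector-valued Taylor series. Hence $y(g(t))=t^ky_0(t)$ near $t=0$, where $y_0$ is analytic and $\|y_0\|^2=R_0>0$. On a small compact coordinate neighborhood, the vectors $\pm y_0/\|y_0\|$ form a compact set. Since $g$ is proper and ${\cal K}$ is compact, finitely many such neighborhoods suffice. This proves the claim.

The projections onto $\mathrm{span}(e_1,\dots,e_N)$ converge to the identity uniformly on compact sets, which gives eq.~(\ref{eq:Pi}). Then eq.~(\ref{eq:kappa}) follows from $\ip{y}{\Sigma y}\ge\sigma_N^2\|\Pi y\|^2$. Finally, by eq.~(\ref{eq:Pi}), the rule $\Pi y\mapsto\ip{f}{y}$ defines a linear functional on $\Pi J(w,w')$ of norm at most $2\|f\|$. Let $Qf\in\Pi J(w,w')$ represent it. Then $\ip{Qf}{y}=\ip{Qf}{\Pi y}=\ip{f}{y}$ for $y\in J(w,w')$. (Q.E.D.)

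\subsection{Generating Functions at Zero Temperature}

For $\xi_0\in\HH_0$ and $r,\eps>0$, we use the two balls
\begin{align*}
V_\eps&=\{\eps\xi_0+f\,;\ f\in V,\ \|f\|\le2\eps r\},\\
B_\eps&=\{\eps\xi_0+f\,;\ f\in\HH_0,\ \|f\|\le\eps r\}.
\end{align*}
We begin with the finite-dimensional ball. The symbol $D$ denotes differentiation along $V$.

\begin{Lemma}\label{le:slice}
Fix $\xi^\perp\in\HH_0$ orthogonal to $V$. For Lebesgue almost every $z_0\in V$, the point $\xi_0=\xi^\perp+z_0$ admits constants $r,\eps_0,C>0$ and an integer $m$ such that the following hold for all $0<\eps<\eps_0$.\\
(1) For $\eta\in V_\eps$, the function $P_\eta$ has exactly $m$ stationary values $\Psi_1(\eta)<\dots<\Psi_m(\eta)$, and they are analytic on $V_\eps$.\\
(2) Let $(\eta,w)$ be a stationary pair of level $j$ with $\eta\in V_\eps$. There is an analytic map $s$ from $V_\eps$ to the face of $w$ such that $s(\eta)=w$ and every $(\zeta,s(\zeta))$ is a stationary pair of level $j$. If $w$ is stable, then so is every $s(\zeta)$.\\
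(3) For every such pair,
\begin{equation}\label{eq:cumulants}
D\Psi_j(\eta)=\Pi\theta(w),\qquad D^2\Psi_j(\eta)=-\Pi A(\eta,w)\Pi .
\end{equation}
(4) For $\eta,\eta'\in V_\eps$ and all $j$,
\begin{equation}\label{eq:relative}
\|D^2\Psi_j(\eta')-D^2\Psi_j(\eta)\|\le C\,\|D^2\Psi_j(\eta)\|\,\|\eta'-\eta\|/\eps .
\end{equation}
\end{Lemma}
\noindent(Proof) It suffices to treat $z_0$ in a bounded open ball $Z\subset V\cong\RR^N$. Let ${\cal S}$ be the set of all $(z,\eps,v,w)$ such that $z\in Z$, $0<\eps<1$, and $w$ is a stationary point of $P_{\eps(\xi^\perp+z)}$ with value $v$. Only the finitely many analytic functions $L,\xi^\perp,e_1,\dots,e_N$ are involved, so ${\cal S}$ is bounded and definable. Take an analytic cell decomposition, with the coordinates in the order written, such that ${\cal S}$ is a union of cells and such that the face of $w$ and its stability are constant on each of these cells.

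The projection of ${\cal S}$ to $(z,\eps)$ is $Z\times(0,1)$, which is therefore a union of cells. Let $\Gamma$ be the union of those that are not open. Then $\dim\Gamma\le N$, so the set of $z_0$ with $(z_0,0)\in\overline\Gamma$ has dimension less than $N$. For any other $z_0\in Z$, some set $Z'\times(0,\eps_0)$, with $Z'$ a ball around $z_0$, misses $\Gamma$. Being connected, it lies in one open cell $O$.

The cells of ${\cal S}$ above $O$ project to cells in $(z,\eps,v)$ with finite fibers over $O$. These projections are thus the graphs of analytic functions $\psi_1<\dots<\psi_m$ on $O$. Setting $\Psi_j(\eps(\xi^\perp+z))=\psi_j(z,\eps)$ and taking $r$ small gives (1).

Each cell of ${\cal S}$ above $O$ is obtained from $O$ by successively taking graphs and bounded bands. Through any of its points we obtain an analytic section over all of $O$ by following each graph and keeping a fixed relative height in each band. This gives (2).

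For (3), differentiate $\Psi_j(\zeta)=P_\zeta(s(\zeta))$. Since $s$ stays in one face and is stationary, we get $D\Psi_j(\zeta)=\Pi\theta(s(\zeta))$. Let $s_f$ be the derivative of $s$ at $\eta$ in the direction $f\in V$. Differentiating the stationarity equation in a chart of the face gives $Hs_f=-T_w^*f$. Using $H=HH^+H$, we obtain, for $f,f'\in V$,
\[
\ip{f'}{D^2\Psi_j(\eta)f}=\ip{T_w^*f'}{s_f}=-\ip{Hs_{f'}}{H^+Hs_f}=-\ip{f'}{A(\eta,w)f}.
\]

For (4), apply Lemma \ref{le:known} (3) to $\psi_j$. Almost every $z_0$ lies in a ball on which, for small $t>0$, the matrix $D_z^2\psi_j(z,t^p)$ either vanishes identically or equals $t^kY(z,t)$, where $Y$ is analytic across $t=0$ and $Y(\cdot,0)$ is not identically zero. In the first case there is nothing to prove. In the second, the zero set of $Y(\cdot,0)$ is null. Countably many such balls suffice, so after discarding a further null set we have $Y(z_0,0)\ne0$. Near $(z_0,0)$, the matrix $Y$ is Lipschitz and its norm is bounded below. Hence
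\[
\|Y(z',t)-Y(z,t)\|\le C\|Y(z,t)\|\,\|z'-z\| .
\]
Multiplying by $t^k\eps^{-2}$ with $\eps=t^p$, and decreasing $r$ and $\eps_0$, gives eq.~(\ref{eq:relative}). (Q.E.D.)

\vskip3mm
We call $\xi_0$ {\it good} if the conclusions of Lemma \ref{le:slice} hold for it, and we fix its constants. Let $\Omega$ be the union of the open balls in $\HH_0$ with good centers $\xi_0$ and radii $r/2$. This open set contains almost every point of each translate of $V$. The vectors $\Pi\xi$ and $\xi-\Pi\xi$ are independent, and the first has a density on $V$. By Fubini's theorem,
\begin{equation}\label{eq:Omega}
\Pr(\xi\in\Omega)=1 .
\end{equation}
The next lemma passes from $V_\eps$ to the full ball $B_\eps$.

\begin{Lemma}\label{le:full}
Let $\xi_0$ be good. There is a constant $C$ such that the following hold for all $0<\eps<\eps_0$ and $\eta,\eta'\in B_\eps$.\\
(1) The function $P_\eta$ has exactly $m$ stationary values, and they are continuous in $\eta$. If level $j$ of $P_\eta$ contains a stable point, then so does level $j$ of $P_{\eta'}$.\\
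(2) Let $(\eta,w)$ and $(\eta',w')$ be stationary pairs of the same level. Put $h=\eta'-\eta$ and $A=A(\eta,w)$. Then
\begin{align}
\|\theta(w')-\theta(w)+Ah\|&\le C\|A\|\,\|h\|^2/\eps,\label{eq:expand}\\
|P_\eta(w')-P_\eta(w)|&\le C\|A\|\,\|h\|^2.\label{eq:value}
\end{align}
\end{Lemma}
\noindent(Proof) Write $\eta_0=\eps\xi_0$. For $\eta\in B_\eps$ and $w\in W$, let
\[
E(\eta,w)=\{\zeta\in V_\eps\,;\ \zeta-\eta\perp J(w)\}.
\]
This set is compact and convex. It is nonempty, because it contains $\eta_0+Q(\eta-\eta_0)$ for the map $Q$ of eq.~(\ref{eq:Q}) belonging to $w$ and any $w'$.

First, we attach a label to each stationary pair $(\eta,w)$ with $\eta\in B_\eps$. For each $\zeta\in E(\eta,w)$, the pair $(\zeta,w)$ is stationary with value $P_\eta(w)$. Thus $P_\eta(w)=\Psi_j(\zeta)$ for exactly one $j$. The subsets of $E(\eta,w)$ belonging to different $j$ are closed and disjoint. By connectedness, $j$ does not depend on $\zeta$. We call it the {\it label} of $(\eta,w)$.

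Second, every label occurs at every $\eta'\in B_\eps$. Take a map $s$ of level $j$ from Lemma \ref{le:slice} (2). The correspondence $\zeta\mapsto E(\eta',s(\zeta))$ on the finite-dimensional ball $V_\eps$ has nonempty convex values. Its graph is closed, since it is defined by the continuous equations
\[
\ip{\zeta'-\eta'}{\partial^\gamma\theta(s(\zeta))}=0\qquad(|\gamma|\le2).
\]
Kakutani's fixed point theorem \cite{Kakutani} gives $\zeta\in E(\eta',s(\zeta))$. Then $(\eta',s(\zeta))$ is a stationary pair with label $j$. If some stable pair $(\eta,w)$ has label $j$, choose $s$ through $(\zeta_0,w)$ with $\zeta_0\in E(\eta,w)$. The pair obtained is then stable.

Third, we compare two stationary pairs $(\eta,w)$ and $(\eta',w')$ with labels $j$ and $j'$. Take the map $Q$ belonging to $w,w'$, and put
\[
\zeta=\eta_0+Q(\eta-\eta_0),\qquad\zeta'=\eta_0+Q(\eta'-\eta_0).
\]
Then $(\zeta,w)$ and $(\zeta',w')$ are stationary pairs of levels $j$ and $j'$, and
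\begin{equation}\label{eq:transfer}
P_\eta(w)=\Psi_j(\zeta),\quad P_{\eta'}(w')=\Psi_{j'}(\zeta'),\quad\zeta'-\zeta=Qh .
\end{equation}
If $\eta=\eta'$, then $\zeta=\zeta'$, so the stationary values of $P_\eta$ are ordered exactly as their labels. Since every label occurs, the label equals the level. If $j=j'$, then eq.~(\ref{eq:transfer}) and $\|Qh\|\le2\|h\|$ show that the $j$th value is Lipschitz in $\eta$. This proves (1).

Finally, let $j=j'$. We have $A(\zeta,w)=A$, and hence $\|D^2\Psi_j(\zeta)\|\le\|A\|$. Taylor's formula for $D\Psi_j$, with eqs.~(\ref{eq:cumulants}) and (\ref{eq:relative}), gives
\[
\|\Pi\{\theta(w')-\theta(w)+AQh\}\|\le C\|A\|\,\|Qh\|^2/\eps .
\]
Here $AQh=Ah$, because $Qh-h$ is orthogonal to the range of $T_w$. The vector in braces lies in $J(w,w')$, so eq.~(\ref{eq:Pi}) gives eq.~(\ref{eq:expand}) with a larger $C$. Also $\zeta-\eta\perp\theta(w')$, and so
\[
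P_\eta(w')=P_\zeta(w')=\Psi_j(\zeta')-\ip{Qh}{D\Psi_j(\zeta')}.
\]
This differs from $P_\eta(w)=\Psi_j(\zeta)$ by at most $\frac12\|Qh\|^2\sup_{V_\eps}\|D^2\Psi_j\|$. By eq.~(\ref{eq:relative}), the supremum is at most $(1+4Cr)\|A\|$. This gives eq.~(\ref{eq:value}). (Q.E.D.)

\subsection{Retraining and the Information Criterion}

We now apply the expansion to the empirical loss.

\begin{Theorem}\label{th:influence}
Under Assumptions (1) and (2), for every $\delta>0$ there are $c,C>0$ and $n_0$ with the following property. For $n\ge n_0$, with probability at least $1-\delta$, the statements below hold simultaneously for all weights $u$ with $\rho(u)\le c$.\\
(1) The functions $L_n$ and $L_u$ have the same number of stationary values, and the same levels contain stable points. The level is constant along every continuous path $(u(t),w(t))$ with $\rho(u(t))\le c$ and $w(t)$ stationary for $L_{u(t)}$.\\
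(2) Stationary points of $L_u$ with the same level have the same loss at every $x\in\XX_0$.\\
(3) For every stable stationary point $w$ of $L_n$, every retrained parameter $w'$, and every $x\in\XX_0$,
\begin{equation}\label{eq:main}
\bigl|\ell(x,w')-\ell(x,w)-I(x,u)\bigr|\le C\,\tau(w)\,M(x)\,\frac{\rho(u)^2}{\sqrt n}.
\end{equation}
\end{Theorem}
\noindent(Proof) By eq.~(\ref{eq:Omega}) and separability, finitely many of the open balls defining $\Omega$ have a union that contains $\xi$ with probability greater than $1-\delta/2$. By the portmanteau theorem, for large $n$ the following event has probability at least $1-\delta$: the process $\xi_n$ lies in this union, every $X_i$ lies in $\XX_0$, and $\|\Sigma_n-\Sigma\|\le\kappa/2$. We work on this event.

Let $c$ be the smallest radius of the chosen balls, and let $n$ be so large that $\eps=n^{-1/2}$ is below all their constants $\eps_0$. Put
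\[
\eta=L_n-L=\eps\xi_n,\qquad h=L_u-L_n,\qquad\eta'=\eta+h .
\]
Then $\|h\|=\eps\rho(u)$. Thus $\eta$ and all these $\eta'$ belong to one ball $B_\eps$, and $P_\eta=L_n$, $P_{\eta'}=L_u$. Statement (1) follows from Lemma \ref{le:full} (1), because the stationary values are distinct and continuous.

For $x\in\XX_0$, put $c_x=\ell_x-L_n\in\HH_0$. Since $\xi_n$ is bounded on our event, $\|c_x\|\le CM(x)$. By eq.~(\ref{eq:theta}),
\begin{equation}\label{eq:split}
\ell(x,w')-\ell(x,w)=\ip{c_x}{\theta(w')-\theta(w)}+P_\eta(w')-P_\eta(w).
\end{equation}
Two stationary points of $L_u$ with the same level have the same $\theta$, by eq.~(\ref{eq:expand}) with zero increment. Equation (\ref{eq:split}), with $L_u$ in place of $L_n$, then gives (2).

For (3), $\nabla L_n(w)=0$ implies $T_w^*c_x=\nabla\ell_x(w)$ and $T_w^*h=\nabla L_u(w)$. Therefore, with $A=A(\eta,w)$,
\begin{equation}\label{eq:trace}
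I(x,u)=-\ip{c_x}{Ah},\qquad\tau(w)=\tr(A\Sigma_n).
\end{equation}
By eqs.~(\ref{eq:expand}), (\ref{eq:value}), and (\ref{eq:split}), the left side of eq.~(\ref{eq:main}) is at most $C\|A\|M(x)\eps\rho(u)^2$. Since $w$ is stable, $A$ is positive semidefinite. If $A\neq0$, a leading unit eigenvector $e$ lies in $J(w)$, and eq.~(\ref{eq:kappa}) gives
\[
\tau(w)\ge\|A\|\ip{e}{\Sigma_ne}\ge\kappa\|A\|/2 .
\]
This proves eq.~(\ref{eq:main}). (Q.E.D.)

\vskip3mm\noindent
{\bf Remark.} Deleting a set $S$ of $k$ samples gives $h=-\sum_{i\in S}c_i/(n-k)$. If $S$ is independent of the data and $k=o(n)$, then $\rho=O_p(\sqrt{k/n})$, so the theorem applies. If $M$ is bounded, it applies simultaneously to all sets of size at most a given $k=o(\sqrt n)$, including sets chosen from the data.

\begin{Theorem}\label{th:stone}
Under Assumptions (1) and (2), for every $\delta>0$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$ with probability at least $1-\delta$. For every stable stationary point $w$ of $L_n$, retrained parameters $w^{(1)},\dots,w^{(n)}$ exist, and every choice of them satisfies
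\begin{gather}
\sum_{i,k=1}^n(\Delta_{ik}-I_{ik})^2\le\frac Cn\sum_{i,k=1}^nI_{ik}^2,\label{eq:frob}\\
|\CV-\TIC|\le\frac{C}{\sqrt n}\cdot\frac{\tau(w)}{n}.\label{eq:stone}
\end{gather}
\end{Theorem}
\noindent(Proof) Apply Theorem \ref{th:influence} with $\delta/2$, and intersect the event in its proof with the event $\frac1n\sum_iM(X_i)^4\le2\EE[M(X)^4]$, whose probability tends to one. Since $L_{u^{(i)}}-L_n=-c_i/(n-1)$,
\[
\rho(u^{(i)})\le CM(X_i)/\sqrt n\le C'n^{-1/4}.
\]
For large $n$, Theorem \ref{th:influence} thus applies to every $i$, and gives
\begin{equation}\label{eq:entry}
|\Delta_{ik}-I_{ik}|\le C\tau\,M(X_k)M(X_i)^2\,n^{-3/2}.
\end{equation}
Now $\CV-L_n(w)=\frac1n\sum_i\Delta_{ii}$ and $\frac1n\sum_iI_{ii}=\tau/(n-1)$. Averaging eq.~(\ref{eq:entry}) over $i=k$ proves eq.~(\ref{eq:stone}).

By eq.~(\ref{eq:entry}), the left side of eq.~(\ref{eq:frob}) is at most $C\tau^2/n$. The symmetric matrix $(I_{ik})$ has rank at most $d$ and trace $n\tau/(n-1)$. Hence $\sum_{i,k}I_{ik}^2\ge\tau^2/d$, which proves eq.~(\ref{eq:frob}). (Q.E.D.)

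\vskip3mm\noindent
{\bf Remark.} The relative error $n^{-1/2}$ in eq.~(\ref{eq:frob}) cannot be improved. Let $\ell(x,w)=w^4-xw$ on $[-1,1]$, with $X=\pm1$ equally likely. The minimizer is $(\bar X/4)^{1/3}$, where $\bar X$ is the sample mean. Removing $X_i$ changes $\bar X$ by $h_i=(\bar X-X_i)/(n-1)$. Expanding the cube root gives, uniformly in $i$ and $k$,
\[
\Delta_{ik}/I_{ik}=1-h_i/(3\bar X)+O_p(1/n),
\]
and $h_i/\bar X$ has exact order $n^{-1/2}$. In this example $\tau$ has order $n^{1/3}$, so the theorems also cover penalties that diverge.

\subsection{Generalization Error and Cross-validation Error}

We now take $w=\hat w$ and $w^{(i)}$ to be global minimizers, chosen by a fixed measurable rule. Let $w_0$ minimize $L$, and put $K(w)=L(w)-L(w_0)$. In this subsection only, we add the variance condition used in \cite{W10}: for some $c_0>0$,
\begin{equation}\label{eq:bernstein}
K(w)\ge c_0\,\mathrm{Var}[\ell(X,w)-\ell(X,w_0)]\qquad(w\in W).
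\end{equation}
The generalization error and the cross-validation error are
\begin{equation}\label{eq:errors}
G(n)=K(\hat w),\qquad C_v(n)=\CV-L_n(w_0).
\end{equation}
By independence, $\EE[C_v(n)]=\EE[G(n-1)]$.

\vskip3mm\noindent
{\bf Definition.} With $y(w)=\theta(w)-\theta(w_0)$, put, for $f\in\HH_0$,
\[
\phi_\eps(f)=-\eps^{-2}\min_{w\in W}\{K(w)+\eps\ip{f}{y(w)}\},\qquad\phi(f)=\lim_{\eps\to0}\phi_\eps(f).
\]

Let us check that the limit exists. By eqs.~(\ref{eq:kappa}) and (\ref{eq:bernstein}), $\|y(w)\|^2\le C_1K(w)$ with $C_1=1/(c_0\kappa)$. A minimizer satisfies $K(w)\le\eps\|f\|\|y(w)\|$, and therefore
\begin{equation}\label{eq:apriori}
\|y(w)\|\le C_1\eps\|f\|,\qquad K(w)\le C_1\eps^2\|f\|^2 .
\end{equation}
Thus the convex functions $\phi_\eps$ satisfy $0\le\phi_\eps(f)\le C_1\|f\|^2$ and are Lipschitz on bounded sets, uniformly in $\eps$. For fixed $f$ they are definable in $\eps$, so the limit exists. Since $\phi_\eps(tf)=t^2\phi_{t\eps}(f)$, we have $\phi(tf)=t^2\phi(f)$ for $t>0$.

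Let $\xi^{(k)}=\xi-\ip{\xi}{e_k}e_k$ and $\chi_k(t)=\phi(\xi^{(k)}+te_k)$. This function is convex and is definable on each bounded interval, so it is analytic outside a locally finite set. With $p_k$ the density of ${\cal N}(0,\sigma_k^2)$, define the {\it jump term}
\begin{equation}\label{eq:jump}
\Lambda=\sum_k\sigma_k^2\;\EE\Bigl[\sum_{t}\{\chi_k'(t+)-\chi_k'(t-)\}\,p_k(t)\Bigr]\ge0 .
\end{equation}

\begin{Theorem}\label{th:bias}
Assume (1), (2), and eq.~(\ref{eq:bernstein}). Then $\tau=O_p(1)$, and
\begin{equation}\label{eq:sum}
\CV=\TIC+O_p(n^{-3/2}),\qquad G(n)+C_v(n)=\frac{\tau}{n}+o_p(\frac1n).
\end{equation}
Let $\tau_\infty=\sum_k\sigma_k^2\,\partial_{e_k}^2\phi(\xi)$ and $C_\infty=\tau_\infty-\phi(\xi)$. Then $(nG(n),nC_v(n))$ converges in law to $(\phi(\xi),C_\infty)$, and
\begin{equation}\label{eq:bias}
\lim_{n\to\infty}n\EE[C_v(n)]=\lim_{n\to\infty}n\EE[G(n)]=\EE[C_\infty]+\Lambda .
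\end{equation}
If $\Lambda>0$, then the variance of $nC_v(n)$ tends to infinity.
\end{Theorem}
\noindent(Proof) First consider deterministic sequences $f_n\to f_*\in\Omega$ and $\eps=\eps_n\to0$. Let $w_n$ be any minimizer of $P_{\eps f_n}$, and put $A_n=A(\eps f_n,w_n)$ and $v_n=-y(w_n)/\eps$. For large $n$, the point $f_n$ lies in one fixed ball of radius $r/2$ with a good center. Apply eq.~(\ref{eq:expand}) with $h=\eps te$, where $e$ is a leading unit eigenvector of $A_n$ and $t=\min\{r/2,1/(2C)\}$. Together with eq.~(\ref{eq:apriori}), this gives
\[
t\|A_n\|/2\le C_1(2\|f_n\|+t).
\]
Hence $\|A_n\|$ is bounded.

Fix $f\in\HH_0$. If $w_{n,t}$ minimizes $P_{\eps(f_n+tf)}$, then $-\ip{f}{y(w_{n,t})}/\eps$ is a subgradient of $t\mapsto\phi_\eps(f_n+tf)$. Integrating eq.~(\ref{eq:expand}), we obtain for small $|t|$, uniformly in $n$,
\[
\phi_\eps(f_n+tf)=\phi_\eps(f_n)+t\ip{f}{v_n}+\frac{t^2}2\ip{f}{A_nf}+O(|t|^3).
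\]
The left side tends to $\phi(f_*+tf)$. The two coefficients are bounded, and any subsequential limits of them must be the first and second Taylor coefficients of this function of $t$. Thus they converge. We denote the limits by $\partial_f\phi(f_*)$ and $\partial_f^2\phi(f_*)$. The first is linear in $f$, with norm at most $C_1\|f_*\|$, and homogeneity gives $\partial_{f_*}\phi(f_*)=2\phi(f_*)$. Consequently,
\begin{gather*}
\eps^{-2}K(w_n)=\ip{f_n}{v_n}-\phi_\eps(f_n)\to\phi(f_*),\\
\tr(A_n\Sigma)=\sum_k\sigma_k^2\ip{e_k}{A_ne_k}\to\sum_k\sigma_k^2\,\partial^2_{e_k}\phi(f_*),
\end{gather*}
where the last step uses dominated convergence.

Now take $\eps=n^{-1/2}$ and $f_n=\xi_n$. We have $n\{L_n(\hat w)-L_n(w_0)\}=-\phi_\eps(\xi_n)$ and, by eq.~(\ref{eq:trace}), $|\tau-\tr(A_n\Sigma)|\le d\|A_n\|\|\Sigma_n-\Sigma\|$. The limits above hold for every choice of minimizers. By eq.~(\ref{eq:Omega}) and Skorokhod's representation theorem,
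\[
\bigl(nG(n),\ n\{L_n(\hat w)-L_n(w_0)\},\ \tau\bigr)\to\bigl(\phi(\xi),\ -\phi(\xi),\ \tau_\infty\bigr)
\]
in law. With Theorem \ref{th:stone}, this gives eq.~(\ref{eq:sum}) and the limit law.

Next, $nG(n)\le C_1\|\xi_n\|^2$ and $\EE\|\xi_n\|^4$ is bounded. Hence $n\EE[G(n)]\to\EE[\phi(\xi)]$, and $n\EE[C_v(n)]=n\EE[G(n-1)]$ has the same limit. It remains to prove
\begin{equation}\label{eq:stein}
2\EE[\phi(\xi)]=\EE[\tau_\infty]+\Lambda.
\end{equation}
The function $\chi_k'$ is monotone, piecewise analytic, and of at most linear growth. Integration by parts gives
\[
\int t\chi_k'(t)p_k(t)dt=\sigma_k^2\int\chi_k''(t)p_k(t)dt+\sigma_k^2\sum_t\{\chi_k'(t+)-\chi_k'(t-)\}p_k(t).
\]
Take the expectation over $\xi^{(k)}$ and sum over $k$. The terms on the right are nonnegative and add up to $\EE[\tau_\infty]+\Lambda$. On the left we obtain the expectations of the partial sums of $\sum_k\ip{\xi}{e_k}\partial_{e_k}\phi(\xi)$. These sums are bounded in absolute value by $C_1\|\xi\|^2$ and converge to $2\phi(\xi)$. This proves eq.~(\ref{eq:stein}), and hence eq.~(\ref{eq:bias}).

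Finally, suppose that the variance of $nC_v(n)$ is bounded along a subsequence. The means are bounded, so this subsequence is uniformly integrable, and its means converge to $\EE[C_\infty]$. By eq.~(\ref{eq:bias}), $\Lambda=0$. (Q.E.D.)

\vskip3mm\noindent
{\bf Remark.} The symmetry between the training and generalization errors of maximum likelihood, which appears in this proof, is known from \cite{W09}. Jump corrections to Stein's formula, of the kind in eq.~(\ref{eq:stein}), were found for finite-dimensional Gaussian estimation in \cite{Tibshirani,MH}. Theorem \ref{th:bias} adds that leave-one-out cross-validation omits this correction in probability and contains it in expectation.

\section{Discussion}

\subsection{A Neural Network with One Hidden Unit}

We show that $\Lambda>0$ already for a single redundant hidden unit. Let $x$ be uniform on $[-1,1]$, let the response $y\sim{\cal N}(0,1)$ be independent of $x$, and let
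\[
\ell((x,y),(a,b))=\tfrac12(y-a\tanh bx)^2,\qquad W=[-1,1]\times[1,2].
\]
Put $v(b)=\EE[\tanh^2bx]^{1/2}$. Then $K=a^2v(b)^2/2$, and all assumptions of Theorem \ref{th:bias} hold. Every $f\in\HH_0$ is a quadratic polynomial in $a$. Substituting $a=\eps t$ in the definition of $\phi_\eps$ gives
\[
\phi(f)=\frac12\max_{1\le b\le2}Z_f(b)^2,\qquad Z_f(b)=\partial_af(0,b)/v(b).
\]

The functions $Z_f$ are dense in $C[1,2]$. Indeed, if a signed measure $\mu$ annihilates every $\partial_af(0,\cdot)$, then $\int\tanh(bx)\,d\mu(b)=0$ for all $x\in[-1,1]$. No odd Taylor coefficient of $\tanh$ vanishes, so all odd moments of $\mu$ are zero. The Stone--Weierstrass theorem gives $\mu=0$.

In particular, $Z_{e_k}(1)\ne Z_{e_k}(2)$ for some $k$. Choose disjoint closed intervals $I_1\ni1$ and $I_2\ni2$ of positive length in $[1,2]$ whose images under $Z_{e_k}$ are at distance $\gamma>0$. Choose $t_0>0$ with $t_0\max|Z_{e_k}|\le1/8$. Let $Z_*:[1,2]\to[0,1]$ be continuous, equal to one at both endpoints, and zero outside $I_1\cup I_2$. By density, the open set
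\[
{\cal O}=\{f\,;\ \max|Z_f-Z_*|<\min(1/8,\gamma t_0/2)\}
\]
is nonempty, so it has positive Gaussian probability.

For $f\in{\cal O}$ and $|t|\le t_0$, put $z_j(t)=\max_{I_j}Z_{f+te_k}$. Then $z_j(t)\ge3/4$, and $\phi(f+te_k)=\frac12\max\{z_1(t),z_2(t)\}^2$. The slopes of the convex functions $z_1$ and $z_2$ lie in intervals at distance $\gamma$, and $|z_1(0)-z_2(0)|<\gamma t_0$. Hence their graphs cross at some $|t|<t_0$, where the slope of $\phi(f+te_k)$ jumps by at least $3\gamma/4$. By eq.~(\ref{eq:jump}), $\Lambda>0$.

In this example $\hat a=O_p(n^{-1/2})$ and $\partial_b^2L_n(\hat w)=O_p(1/n)$. At an interior minimizer the Hessian therefore has an eigenvalue that is $O_p(1/n)$, no larger in order than the weight of the removed sample. Results that assume curvature bounded away from zero do not apply, whereas Theorem \ref{th:stone} does.

\subsection{Comparison with Bayes Estimation}

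For the Bayes predictive distribution, Watanabe \cite{W10} proved that cross-validation is equivalent to the widely applicable information criterion, and that the generalization and cross-validation errors add up to $2\lambda/n+o_p(1/n)$, where $\lambda$ is the real log canonical threshold. Equation (\ref{eq:sum}) gives the two corresponding statements for loss minimization. The constant $2\lambda$ is replaced by the observable random variable $\tau$.

The two methods differ in their averages. A minimizer can jump between distant predictors. Removing one sample causes such a jump with a probability that tends to zero, so a typical value of $\CV$ does not reflect it. When $\Lambda>0$, the unbiasedness of cross-validation is supplied by rare training sets. It is known that AIC is biased at singularities \cite{Hagiwara,Mitchell}. Theorem \ref{th:bias} shows that exact leave-one-out retraining has the same limit law as TIC, including the bias of that law.

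\subsection{Scope of the Results}

First, the model and distribution are fixed, and our constants are not explicit. The bounds of \cite{Giordano,Rad,Wilson,RH} hold at finite sample sizes, and some allow the dimension to grow, under curvature conditions. Our theorems remove those conditions but make no claim when $d$ is comparable to $n$.

Second, retraining means global minimization or remaining at the same level. A stochastic optimizer started again may reach a different level, and we do not analyze this effect. We also use the exact Hessian without damping. Within these terms, Theorem \ref{th:stone} shows that nonconvexity and singularity do not by themselves invalidate influence functions. The discrepancies caused by initialization, damping, and incomplete training are studied in \cite{Bae,Schioppa}.

Third, analyticity cannot be replaced by piecewise analyticity, and ReLU networks are not covered. For example, take $\ell(x,w)=|x-w|$, with $X$ uniform on $W=[0,1]$ and $n$ even. The midpoint of the two central order statistics is a minimizer near which $L_n$ is constant. There $H=0$ and $\tau=0$, but $\CV-L_n(w)$ equals half the gap between these order statistics. Thus eq.~(\ref{eq:stone}) fails almost surely.

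\section{Conclusion}

We have proved that influence functions predict leave-one-out retraining with relative error $O_p(n^{-1/2})$ for analytic losses on compact parameter sets, with no condition on the Hessian. Consequently, Stone's equivalence of cross-validation and TIC holds in singular learning machines when the inverse Hessian is replaced by the pseudo-inverse. Under the variance condition, the common limit of the two criteria underestimates the mean scaled generalization error by an explicit jump term, which is positive for a network with one redundant hidden unit.

\end{document}
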